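\documentclass{llncs}
\usepackage{amsmath, amssymb}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\score}{\mathrm{score}}
\title{Bilinear Games: Oracle Lower Bounds for the Rank-1 Subclass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
Garg, Jiang and Mehta compute a Nash equilibrium of a rank-$1$ bilinear game $(A,B)$ by a binary search that solves a zero-sum game in every round. We ask whether this nesting is necessary when the strategy polytopes, of total dimension $n$, are accessed through oracles. We prove the following bounds on the number of oracle calls.
\begin{itemize}
\item With linear optimization oracles and normalized payoffs, an $\epsilon$-approximate equilibrium of a rank-$1$ game takes $\Theta(n\log^2\frac1\epsilon)$ calls, for all $n\ge 11$ and $\epsilon\le 2^{-21}$. Zero-sum games take $O(n\log\frac1\epsilon)$ calls.
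\item With the same oracles, if payoff entries and vertex coordinates are integers bounded by $n^3$, an exact equilibrium of a rank-$1$ game takes $\Omega(n^3\log n)$ and $O(n^3\log^2 n)$ calls. Zero-sum games take $O(n^2\log n)$ calls.
\item With separation oracles instead, for inequalities with integer coefficients bounded by $Z\ge2$, an exact equilibrium of a rank-$1$ game takes $\Omega(n^3\log^2 Z)$ calls.
\end{itemize}
The lower bounds are unconditional and hold for randomized algorithms, even if $A+B$ has a single non-zero entry.
\end{abstract}

\section{Introduction}
In a {\em bilinear game}, two players choose points $x$ and $y$ from polytopes $X\subset\Real^M$ and $Y\subset\Real^N$, and receive $x^TAy$ and $x^TBy$. Garg, Jiang and Mehta \cite{gjm} introduced these games as a common form for bimatrix, Bayesian and extensive-form games, and for the optimization duels of Immorlica et al.\ \cite{duel}. Following Kannan and Theobald \cite{kt}, they classified them by $rank(A+B)$. Extending the method of Adsul et al.\ \cite{agms}, they showed that a Nash equilibrium (NE) of a rank-$1$ bilinear game can be found in polynomial time.

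There is little room to improve the rank in this result. Bimatrix games of rank $3$ are already PPAD-hard \cite{mehta}, and the same has been announced for rank $2$ (see \cite{agmsv}). We study the room left in the cost. The algorithm of \cite{gjm} runs a binary search on a scalar parameter and solves a zero-sum game for each value it tries. For an exact NE, the bound on the number of rounds grows at least linearly with the dimension, even if all the data are small integers. However, these zero-sum games differ in one scalar only, and they converge geometrically to each other. One may therefore hope to reuse the work of earlier rounds, and to solve a rank-$1$ game at about the price of one zero-sum game.

We show that this is impossible when the polytopes are accessed by linear optimization. Oracle access is natural for bilinear games: a strategy polytope may have exponentially many vertices and facets, while a best response is still easy to compute. It also suffices for the binary search.

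The closest earlier lower bound concerns rank $0$. Minimizing a convex piecewise-linear function is a zero-sum bilinear game in which subgradients are best responses. Nemirovski and Yudin \cite{ny} showed that this takes $\Omega(n\log\frac1\epsilon)$ subgradients on the $n$-cube, and Braun, Guzm\'an and Pokutta \cite{bgp} proved the same bound for randomized algorithms. Lower bounds for zero-sum games are also known for best responses over unstructured strategy sets \cite{hk} and for matrix-vector products \cite{ks}. We know of no earlier bound that separates rank $1$ from rank $0$ for the oracles studied here. A result in a similar spirit is the $\Omega(\log^2 N)$ bound of Etessami et al.\ \cite{epry} for Tarski fixed points on the $N\times N$ grid, which shows that a different nested search is optimal.
\\ \\
\noindent{\bf Our Contribution. }
Let $n=M+N$. Section \ref{model} defines the oracles and the classes of inputs. In Section \ref{family}, we split the range of the search parameter into exponentially many cells, and place an independent convex minimization problem in each. The direction in which the search should continue from a cell becomes visible only when the problem of that cell is solved. All the problems fit into one convex function, and an oracle call reveals only a constant expected number of their hidden bits. The problem inside a cell is a version of the nested cubes of \cite{ny}, and we analyze it by guessing bits as in \cite{bgp}. The cells are joined along tangents to a parabola, which also underlie the rank-$1$ examples of \cite{kt}.

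In Section \ref{lower}, we turn this function into rank-$1$ games and prove three lower bounds. For exact equilibria, we have to encode exponentially small scales by small integers, without letting the oracle read off their digits. In Section \ref{upper}, we combine the binary search with known tools of convex optimization to obtain upper bounds. With optimization oracles, the binary search is thus optimal up to a constant factor for approximate NE of normalized games. For exact NE with integer data bounded by $n^3$, it is optimal up to a factor $\log n$, and rank $1$ is harder than rank $0$ by a factor $\Omega(n)$.

The table lists the numbers of oracle calls. They are not bounds on the running time for explicitly listed constraints, which is the input format of \cite{gjm}.

\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
{\bf Problem} & {\bf Oracle} & {\bf Zero-sum} & {\bf Rank-$1$} \\ \hline\hline
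$\epsilon$-approximate NE, normalized & optimization & $O(n\log\frac1\epsilon)$ & $\Theta(n\log^2\frac1\epsilon)$ \\ \hline
Exact NE, integers $\le n^3$ & optimization & $O(n^2\log n)$ & $\Omega(n^3\log n)$, $O(n^3\log^2n)$ \\ \hline
Exact NE, coefficients $\le Z$ & separation & not studied & $\Omega(n^3\log^2Z)$ \\ \hline
\end{tabular}
\end{center}

\section{Bilinear Games and Oracles}\label{model}
{\bf Notations.} We write $\|\cdot\|$ for the maximum norm, and identify a linear form with its vector of coefficients. The {\em dimension} of a game is $M+N$. Strategy sets are arbitrary non-empty compact polytopes (see Remark 1 of \cite{gjm}), and every such game has a NE \cite{gjm}.

As in \cite{kt,gjm}, we measure the error of a profile $(x,y)\in X\times Y$ by the sum of the two regrets,
\[
\gap(x,y)=\max_{x'\in X}x'^TAy+\max_{y'\in Y}x^TBy'-x^T(A+B)y .
\]
The profile is an {\em $\epsilon$-approximate NE} if $\gap(x,y)\le\epsilon$. It is a NE iff $\gap(x,y)=0$.

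\begin{definition}
A game is {\em normalized} if it comes with full-dimensional compact convex sets $X_0\supseteq X$ and $Y_0\supseteq Y$ such that $|x^TAy|\le1$ and $|x^TBy|\le 1$ on $X_0\times Y_0$. It is {\em $Z$-integral} if the entries of $A$ and $B$, and the coordinates of all vertices of $X$ and $Y$, are integers of absolute value at most $Z$.
\end{definition}

An algorithm is given $A$ and $B$, together with $X_0,Y_0$ or the integer $Z$. It learns about $X$ and $Y$ through one of two kinds of oracles.
\begin{itemize}
\item An {\em optimization oracle} takes any linear objective, and returns a vertex of the polytope that maximizes it.
\item A {\em separation oracle} holds a system of inequalities defining the polytope. It takes a point, and either confirms membership or returns a violated inequality of its choice.
\end{itemize}
We count the worst-case number of calls, and all other computation is free. A randomized algorithm has to succeed with probability at least $\frac23$ on every input. For optimization oracles, our upper bounds allow arbitrary tie-breaking, and our lower bounds hold even if the lexicographically largest optimal vertex is always returned.

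\section{A Family of Convex Functions}\label{family}
Fix integers $d,h\ge1$, an even integer $\rho\ge4$, and weights $D_0>\dots>D_h>0$ with
\begin{equation}\label{weights}
D_0\le\rho/4,\qquad (\rho+2)D_{\ell+1}\le(\rho-2)D_\ell\quad(0\le \ell<h).
\end{equation}
We will use two choices, both of which satisfy (\ref{weights}):
\[
\mbox{(I)}\ \ \rho=8,\ D_\ell=2^{-\ell};\qquad\quad \mbox{(II)}\ \ \rho=4(h+1),\ D_\ell=h+1-\ell .
\]
Let $K=\rho^h$, $\eta=K^{-2}$, $r_\ell=2\eta\rho^{-\ell-1}$ and $\kappa=D_h\rho^{-3h-2}=D_hr_h/(2\rho)$. Then
\begin{equation}\label{scales}
8\kappa\le D_\ell r_\ell\le\eta/2\qquad(0\le\ell\le h).
\end{equation}

The {\em cells} are the integers $i\in\{-K,\dots,K\}$. An instance consists of the following hidden data.
\begin{itemize}
\item A {\em threshold} $i^*\in\{1,\dots,K/2\}$. The {\em sign} of cell $i$ is $\sigma_i=-1$ if $i<i^*$, and $\sigma_i=1$ otherwise.
\item For every cell $i$, vectors $s_{i1},\dots,s_{ih}\in\{-1,1\}^d$. Their $dh$ coordinates are the {\em bits} of the cell.
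\end{itemize}
Put $p_{i\ell}=\eta\sum_{k=1}^{\ell}\rho^{-k}s_{ik}$, so that $p_{i0}=0$. Summing the geometric series gives
\begin{equation}\label{centers}
\|p_{ik}-p_{i\ell}\|\le\tfrac23r_\ell\qquad(0\le\ell\le k\le h).
\end{equation}

Our variables are $\xi=(\lambda,a,t,z)$, where $\lambda,a,t$ are scalars and $z=(z^0,z^1)\in\Real^d\times\Real^d$. Cell $i$ uses the block $z^{[i]}=z^{i\bmod 2}$, so adjacent cells use different blocks. Let $T_i=2(i/K)\lambda-(i/K)^2t$. At $t=1$ we have $T_i=\lambda^2-(\lambda-i/K)^2$. The {\em pieces} of cell $i$ are the following linear forms in $\xi$, for $1\le j\le d$ and both choices of $\pm$:
\[
\begin{array}{ll}
\mbox{level }0: & T_i+D_0(\pm z^{[i]}_j-r_0t)\quad\mbox{and}\quad T_i+\kappa(\pm3a-4t),\\[3pt]
\mbox{level }\ell\in\{1,\dots,h\}:\quad & T_i+D_\ell\big(\pm(z^{[i]}_j-p_{i\ell j}\,t)-r_\ell t\big),\\[3pt]
\mbox{level }h+1: & T_i+\kappa\sigma_ia .
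\end{array}
\]
A piece carries its cell and level as labels. Level $0$ does not depend on the hidden data. The coefficients of $\lambda$, $a$ and $t$ in every piece lie in $[-2,2]$.

Let $c(\lambda,a,z)$ be the maximum of all pieces of all cells at $t=1$. It is convex, and $2$-Lipschitz in $\lambda$. In our games, an equilibrium will give a point $(a,z)$ that minimizes $c(a,\cdot,\cdot)$ over the cube. The next lemma shows that such a point reveals the threshold.

\begin{lemma}\label{decode}
Let $a\in[-1,1]$ and $z\in\Real^{2d}$. If $c(a,a,z)-c(a,a',z')<\kappa/2$ for all $(a',z')\in[-1,1]^{1+2d}$, then $i^*=\lceil Ka\rceil$.
\end{lemma}
\begin{proof}
Suppose that $Ka\notin(i^*-1,i^*)$. Then there are cells $i$ and $i+1$ with $i\le Ka\le i+1$ and a common sign $\sigma$. Since $1\le i^*\le K/2$, we have $\sigma a\ge-\frac12$. Evaluate all forms at $\lambda=a$ and $t=1$, and let $T=\max\{T_i,T_{i+1}\}$. The pieces of level $h+1$ give
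\[
c(a,a,z)\ge T+\kappa\sigma a\ge T-\kappa/2 .
\]

Now take $a'=-\sigma$, $z'^{[i]}=p_{ih}$ and $z'^{[i+1]}=p_{i+1,h}$. Consider a cell $k\in\{i,i+1\}$. Its pieces that involve $a$ are at most $T_k-\kappa$ at this point. By (\ref{centers}) and (\ref{scales}), its other pieces of level $\ell$ are at most $T_k-D_\ell r_\ell/3\le T_k-\kappa$.

Any other cell $k$ is farther from $Ka$ than one of $i,i+1$ by at least $1$, so $T_k\le T-\eta$. Both $z'$ and all $p_{k\ell}$ have norm at most $\frac23r_0$. Hence the pieces of cell $k$ exceed $T_k$ by at most $\max\{\frac43D_0r_0,\kappa\}\le\frac23\eta\le\eta-\kappa$. Therefore $c(a,a',z')\le T-\kappa$, which contradicts the hypothesis. \qed
\end{proof}

\subsection{The Cost of Finding the Threshold}
All our oracles will be simulated by one kind of query.

\begin{definition}\label{pq}
A {\em piece query} consists of a point $\xi\in\Real^{2d+3}$ and a real score for every piece that occurs in any instance, subject to the following condition. If $\pi$ has a smaller level than $\pi'$ and $\pi(\xi)\ge\pi'(\xi)$, then $\score(\pi)\ge\score(\pi')$. The answer is a piece of the given instance with maximum score.
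\end{definition}

The simplest example is $\score(\pi)=\pi(\xi)$. Other scores are needed in Section \ref{exact}.

We answer queries by reading the hidden bits in {\em runs}. A run reads bits one at a time and predicts each bit just before reading it. It stops, at the latest, at its first wrong prediction.

\begin{lemma}\label{simulate}
There is a deterministic procedure that answers any piece query with at most eight runs and reads no other bits. Apart from bits it reads only signs, and it reads $\sigma_i$ only after reading all $dh$ bits of cell $i$.
\end{lemma}
\begin{proof}
Call a piece {\em dominated} if some piece of the instance with a smaller level is at least as large at $\xi$. Among the pieces of maximum score, one with the smallest level is not dominated. So it suffices to maximize the score over any set of pieces of the instance that contains all undominated ones.

First let $t\le0$. By (\ref{centers}), $\|p_{i\ell}\|+r_\ell\le r_0$ for $1\le\ell\le h$. Hence the pieces of these levels in cell $i$ are at most $T_i+D_0(\|z^{[i]}\|-r_0t)$. Also $\kappa\sigma_ia\le\kappa(3|a|-4t)$. Thus all pieces of positive level are dominated, and nothing has to be read.

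If $t>0$, we may assume $t=1$, since positive scaling of $\xi$ preserves domination. Note that the pieces of level $h+1$ are dominated whenever $|a|\ge2$, because then $|a|\le3|a|-4$.

\smallskip
{\em At most four cells matter.} The largest value of level $0$ in cell $i$ is the known number
\[
H_i=T_i+\max\{D_0(\|z^{[i]}\|-r_0),\ \kappa(3|a|-4)\}.
\]
The pieces of levels $1,\dots,h$ in this cell are at most
\[
T_i+D_0(\|z^{[i]}\|+r_0)\le H_i+2D_0r_0\le H_i+\eta .
\]
If $|a|<2$, the same bound holds at level $h+1$, since $2\kappa\le D_0r_0$. Call cell $i$ {\em active} if $H_i\ge\max_kH_k-\eta$. In an inactive cell, every piece of positive level is dominated.

Among the cells of one parity, $H_i+(\lambda-i/K)^2$ is constant. Along these cells $H_i$ is therefore a concave sequence with second difference $-8\eta$. Its active terms are consecutive, and three of them would have second difference at least $-2\eta$. So each parity has at most two active cells. We use at most two runs in each active cell $i$.

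\smallskip
{\em The first run} reads the bits of cell $i$ level by level. It predicts $s_{i\ell j}=1$ if $z^{[i]}_j\ge p_{i,\ell-1,j}$, and $s_{i\ell j}=-1$ otherwise. If all $dh$ predictions are right, we read $\sigma_i$ and know every piece of the cell. Otherwise the run stops at some level $\ell$, and the wrongly predicted coordinate shows that
\[
\delta:=\|z^{[i]}-p_{i\ell}\|\ge\eta\rho^{-\ell}=\rho r_\ell/2 .
\]
The largest value of level $\ell$ in the cell is $T_i+D_\ell(\delta-r_\ell)$. For $\ell<k\le h$, (\ref{centers}) and (\ref{weights}) give
\begin{align*}
D_k(\|z^{[i]}-p_{ik}\|-r_k)&\le D_{\ell+1}(\delta+r_\ell)\le D_{\ell+1}\delta(1+2/\rho)\\
&\le D_\ell\delta(1-2/\rho)\le D_\ell(\delta-r_\ell).
\end{align*}
If $|a|<2$, then also $\kappa\sigma_ia\le2\kappa\le D_\ell r_\ell\le D_\ell(\delta-r_\ell)$. Hence all pieces of the cell with level greater than $\ell$ are dominated. Those with level less than $\ell$ are known.

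\smallskip
{\em The second run} finds the best score at level $\ell$. As $p_{i,\ell-1}$ is known, the two pieces of this level with index $j$ are determined by the single bit $s_{i\ell j}$. Let $\mu_j(s)$ be the larger of their scores when this bit equals $s$, and let $s_j^*\in\{-1,1\}$ maximize $\mu_j$. Read the bits of level $\ell$ in non-increasing order of $\mu_j(s^*_j)$, predicting $s_{i\ell j}=-s_j^*$. If the prediction for $j$ is wrong, the score $\mu_j(s_j^*)$ is attained, and no later index can beat it. If no prediction is wrong, the whole level is known. In both cases we know a best piece of level $\ell$.

We return a piece of maximum score among those of level $0$ and those found in the active cells. \qed
\end{proof}

\begin{lemma}\label{cost}
Suppose piece queries are answered by the procedure of Lemma \ref{simulate}. A randomized algorithm that makes at most $q$ piece queries, and outputs $i^*$ with probability at least $\frac23$ on every instance, has
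\[
q\ \ge\ \frac{dh\,(\log_2K-2)}{96}.
\]
\end{lemma}
\begin{proof}
Choose the threshold and all bits uniformly and independently. Let $R$ be the number of distinct bits read during the whole execution. When a bit is about to be read for the first time, it is uniform given the past, so its prediction is wrong with probability $\frac12$. The expected number of wrong predictions at first readings is therefore $\mathbb E[R]/2$. Each run contains at most one wrong prediction, so $\mathbb E[R]\le16q$.

Let $S$ be the number of distinct signs read. Lemma \ref{simulate} gives $S\le R/(dh)$. Put $s=96q/(dh)$. By Markov's inequality, $\Pr[S>s]\le\frac16$.

Fix all bits and the coins of the algorithm. The execution is now a binary decision tree on the signs. It has at most $2^s$ leaves of depth at most $s$, and each leaf is correct for at most one of the $K/2$ equally likely thresholds. Averaging over the bits and coins, we get $\frac23\le\frac16+2^s/(K/2)$, {\em i.e.,} $s\ge\log_2K-2$. \qed
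\end{proof}

\section{Rank-1 Games and Lower Bounds}\label{lower}

\subsection{Approximate NE}\label{approx}
Use choice (I), and let $\Pi\subset\Real^{2d+3}$ be the convex hull of the pieces. The strategy sets are
\[
X=\{(\lambda,a,t,z)\in[-1,1]^{2d+3}\ |\ t=1\},\qquad Y=\Pi\times[-2,2].
\]
For $x=(\lambda,a,t,z)$ and $y=(\pi,b)$, the payoffs are
\begin{equation}\label{payoffs}
x^TAy=\lambda b-\pi(x),\qquad x^TBy=\pi(x)-\lambda b+ab .
\end{equation}
The matrices have entries in $\{0,\pm1\}$ and do not depend on the hidden data. The total payoff is $ab$, so $A+B$ has a single non-zero entry.

\begin{lemma}\label{gaplemma}
For all $(x,y)\in X\times Y$ and $(a',z')\in[-1,1]^{1+2d}$,
\begin{equation}\label{gapbound}
\gap(x,y)\ge c(a,a,z)-c(a,a',z').
\end{equation}
\end{lemma}
\begin{proof}
The best payoff of the second player against $x$ is $c(\lambda,a,z)+2|a-\lambda|$. This is at least $c(a,a,z)$, since $c$ is $2$-Lipschitz in $\lambda$. Against $y$, the strategy $x'=(a,a',1,z')$ gives the first player $ab-\pi(x')\ge ab-c(a,a',z')$. Add the two bounds and subtract the total payoff $ab$. \qed
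\end{proof}

\begin{theorem}\label{thapprox}
Let $n\ge11$ and $0<\epsilon\le2^{-21}$. A randomized algorithm that finds an $\epsilon$-approximate NE of every normalized rank-$1$ game of dimension at most $n$ needs $\Omega(n\log^2\frac1\epsilon)$ calls to the optimization oracles. This holds even if $X$ is a known cube and $A+B$ has a single non-zero entry.
\end{theorem}
\begin{proof}
Take $d=\lfloor(n-7)/4\rfloor$ and $h=\lfloor(\log_2\frac1\epsilon-11)/10\rfloor$. The game has dimension $4d+7\le n$. Every piece has $\|\pi\|_1\le5$. Let $X_0=[-1,1]^{2d+3}$ and $Y_0=\{\pi\ |\ \|\pi\|_1\le5\}\times[-2,2]$. Dividing the payoffs by $9$ makes the game normalized. Since $\kappa=2^{-10h-6}$, we have $9\epsilon<\kappa/2$. By Lemmas \ref{gaplemma} and \ref{decode}, an $\epsilon$-approximate NE of the normalized game determines $i^*$.

Optimizing over $X$ or over $[-2,2]$ needs no hidden data. Consider an objective $\xi$ on $\Pi$. Only finitely many pieces occur over all instances. Hence, for a small enough $\tau>0$ that does not depend on the instance, $\xi'=\xi+(\tau,\tau^2,\dots)$ has a unique maximizer on $\Pi$, namely the lexicographically largest optimal vertex for $\xi$. One piece query at $\xi'$, with $\score(\pi)=\pi(\xi')$, returns this vertex. By Lemma \ref{cost}, the number of calls is at least $dh(3h-2)/96\ge dh^2/96$. \qed
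\end{proof}

\subsection{Exact NE with Small Integers}\label{exact}
The vertices in Section \ref{approx} have coordinates of up to $\Theta(h)$ bits. We now replace them by small integers. Use choice (II) with $d=h$, and let $m=3h+2$. In every piece, the coefficients of $z$ are integers of absolute value at most $h+1$. The coefficients of $\lambda$, $a$ and $t$ are multiples of $\rho^{-m}$ in $[-2,2]$, and we expand them in base $\rho$.

Replace $\lambda$ by variables $\lambda_0,\dots,\lambda_m$, where $\lambda_k$ is meant to equal $\rho^{-k}\lambda_0$, and do the same for $a$ and $t$. Write $\hat\xi$ for the vector of all new variables together with $z$, and put $\xi=(\lambda_0,a_0,t_0,z)$. The coefficient of $\lambda$ in a piece $\pi$ has a base-$\rho$ expansion $\sum_{k=0}^m\gamma_k\rho^{-k}$ with integers $|\gamma_k|\le\rho-1$ of a common sign. Replace the $\lambda$-term of $\pi$ by $\sum_k\gamma_k\lambda_k$, and treat $a$ and $t$ likewise. This gives an integer form $\hat\pi$.

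An oracle call need not respect the intended relations between the new variables, and could use them to select a piece by its digits. To prevent this, we add a penalty for violating the relations, with a larger weight at smaller levels. The {\em links} are the $6m$ forms
\[
\pm(\rho\lambda_k-\lambda_{k-1}),\qquad\pm(\rho a_k-a_{k-1}),\qquad\pm(\rho t_k-t_{k-1})\qquad(1\le k\le m).
\]
Let $\nu(\hat\xi)\ge0$ be their maximum at $\hat\xi$, and let $P_\ell=3m(2(h+1-\ell)+1)$ for $0\le\ell\le h+1$. Define $\hat\Pi$ as the convex hull of the integer points $\hat\pi+P_\ell\,g$, where $\pi$ is a piece, $\ell$ is its level and $g$ is a link. At $\hat\xi$, the largest value of the points that come from $\pi$ is
\begin{equation}\label{score}
\score(\pi)=\hat\pi(\hat\xi)+P_\ell\,\nu(\hat\xi).
\end{equation}

\begin{lemma}\label{digits}
For every real vector $\hat\xi$, the point $\xi$ and the scores (\ref{score}) form a piece query. Moreover $\score(\pi)\ge\pi(\xi)$, with equality if $\nu(\hat\xi)=0$.
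\end{lemma}
\begin{proof}
Write $\nu=\nu(\hat\xi)$ and $e_k=\lambda_k-\rho^{-k}\lambda_0$. Then $e_0=0$ and $|\rho e_k-e_{k-1}|\le\nu$, so $|e_k|\le\nu/(\rho-1)$ by induction. The same holds for $a$ and $t$. Hence $|\hat\pi(\hat\xi)-\pi(\xi)|\le3m\nu$ for every piece. The second claim follows since $P_\ell\ge3m$. The condition of Definition \ref{pq} follows since $P_\ell-P_{\ell'}\ge6m$ whenever $\ell<\ell'$. \qed
\end{proof}

\begin{theorem}\label{thexact}
Let $n\ge41$. A randomized algorithm that finds an exact NE of every $n^3$-integral rank-$1$ game of dimension at most $n$ needs $\Omega(n^3\log n)$ calls to the optimization oracles. This holds even if $X$ is a known cube, the entries of $A$ and $B$ are in $\{0,\pm1\}$, and $A+B$ has a single non-zero entry.
\end{theorem}
\begin{proof}
Take $h=\lfloor(n-19)/22\rfloor$. Let $X$ consist of all $\hat\xi$ with $t_0=1$ and $\|\hat\xi\|\le1$, and let $Y=\hat\Pi\times[-2,2]$. The payoffs are those of (\ref{payoffs}), with $\lambda_0$ and $a_0$ in place of $\lambda$ and $a$. The dimension is $2(2h+3(m+1))+1=22h+19\le n$. The vertex coordinates are integers of absolute value at most $\rho(1+P_0)\le80(h+1)^3\le n^3$.

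By Lemma \ref{digits}, the best payoff of the second player against $x$ is at least $c(\lambda_0,a_0,z)+2|a_0-\lambda_0|\ge c(a_0,a_0,z)$. The first player may use the extension of $(a_0,a',1,z')$ on which all links vanish. It lies in $X$, and against $y$ it gives at least $a_0b-c(a_0,a',z')$. So (\ref{gapbound}) holds with $a=a_0$, and by Lemma \ref{decode} every NE determines $i^*$.

Given an objective on $\hat\Pi$, perturb it as in the proof of Theorem \ref{thapprox} to a vector $\hat\xi$ with a unique maximizer. The piece query of Lemma \ref{digits} returns a piece $\pi$ and its level $\ell$. The maximizer is then $\hat\pi+P_\ell\,g$, where $g$ is a largest link at $\hat\xi$. By Lemma \ref{cost}, the number of calls is at least
\[
\frac{h^2\,(h\log_2(4h+4)-2)}{96}=\Omega(n^3\log n).
\]
\qed
\end{proof}

\subsection{Separation Oracles}
For separation oracles, we move the function $c$ into the strategy set of the first player.

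\begin{theorem}\label{thsep}
Let $n\ge76$ and $Z\ge2$. Consider rank-$1$ games of dimension at most $n$ with payoff entries in $\{0,\pm1\}$, whose strategy sets are defined by inequalities with integer coefficients and right-hand sides of absolute value at most $Z$. A randomized algorithm that finds an exact NE of every such game needs $\Omega(n^3\log^2Z)$ calls to the separation oracles. This holds even if $Y$ is a known segment and $A+B$ has a single non-zero entry.
\end{theorem}
\begin{proof}
Use choice (I) with $d=\lfloor(n-30)/46\rfloor$ and $h=dk$, where $k=\lfloor\log_2Z\rfloor$. Let $Y=\{(b_0,b)\ |\ b_0=1,\ |b|\le2\}$. Let $X$ be the set of $(\lambda,a,t,z,w)$ with
\[
t=1,\quad\|(\lambda,a,z)\|\le t,\quad \tfrac14w\le\tfrac54t,\quad\pi(\lambda,a,t,z)\le w\ \mbox{ for all pieces }\pi .
\]
The payoffs are $\lambda b-wb_0$ and $wb_0-\lambda b+ab$. Against $x$, the second player can get $w+2|a-\lambda|\ge c(a,a,z)$. As $c\le5$ on the cube, the first player may use $(a,a',1,z',c(a,a',z'))$ and get $ab-c(a,a',z')$. So (\ref{gapbound}) holds, and every NE determines $i^*$.

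Next we rewrite $X$ with small integers. Substitute $z=2^h\hat z$. An inequality that involves $\hat z$ contains one coordinate of it, with coefficient $\pm2^{h-\ell}$ for some $0\le\ell\le h$. Divide this inequality by $2^{h-\ell}$. Now all coefficients of $\hat z$ are in $\{0,\pm1\}$, and all coefficients of $\lambda,a,t,w$ are multiples of $2^{-11h-6}$ in $[-2,2]$. Expand the latter as in Section \ref{exact}, but in base $2^k$ and with $m=11d+6$. This time we impose the relations $2^k\lambda_j=\lambda_{j-1}$ for $1\le j\le m$, and their analogues for $a,t,w$, as pairs of inequalities. The new polytope is a linear isomorphic copy of $X$, and its system has integer entries bounded by $Z$. The payoffs use $\lambda_0,a_0,w_0$, and the dimension is $2d+4(m+1)+2=46d+30\le n$.

The oracle first checks the constraints that do not come from pieces, which need no hidden data. If they hold, one piece query finds a largest piece at the corresponding point $(\lambda_0,a_0,1,z)$. If its value exceeds $w_0$, the oracle returns the inequality of this piece. Otherwise it confirms membership. By Lemma \ref{cost}, the number of calls is at least $dh^2/96=d^3k^2/96$. \qed
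\end{proof}

\section{Upper Bounds for Optimization Oracles}\label{upper}
In this section we count the calls made by the binary search of \cite{agms,gjm}. The ingredients are known, and we include proofs to obtain the precise orders. The zero-sum games are solved by the center of gravity method (see \cite{ny}), with the accuracy certificates of \cite{nor} and the approach of \cite{cjn} to optimization oracles.

Consider a normalized game of dimension $n$ with $A+B=\alpha\beta^T$, where $\alpha\ne0$ and possibly $\beta=0$. Scale the two vectors so that $\max_{x\in X_0}|\alpha^Tx|=1$. Then $|\beta^Ty|\le2$ on $Y_0$. For $\lambda\in[-1,1]$ and $(x,y)\in X\times Y$, define
\[
\gap_\lambda(x,y)=\max_{x'\in X,\ y'\in Y}\big[\,x'^TAy-x^TAy'+\lambda\beta^T(y'-y)\,\big].
\]
This is the error of $(x,y)$ in the zero-sum game with payoff $x^TAy-\lambda\beta^Ty$. It is convex in $(x,y)$ and $4$-Lipschitz in $\lambda$, and it equals $\gap(x,y)$ when $\lambda=\alpha^Tx$.

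\begin{lemma}\label{zerosum}
For $\lambda\in[-1,1]$ and $0<\epsilon\le\frac12$, a profile with $\gap_\lambda\le\epsilon$ can be found with $O(n\log\frac1\epsilon)$ calls. Both strategies are obtained as convex combinations of returned vertices.
\end{lemma}
\begin{proof}
Let $C_0=X_0\times Y_0$. In step $k$, let $(\tilde x,\tilde y)$ be the centroid of $C_{k-1}$. Obtain $x_k\in X$ maximizing $x^TA\tilde y$, and $y_k\in Y$ maximizing $\lambda\beta^Ty-\tilde x^TAy$. The affine function
\[
\phi_k(x',y')=(x_k-x')^TA\tilde y+\tilde x^TA(y'-y_k)+x'^TAy_k-x_k^TAy'
\]
vanishes at $(\tilde x,\tilde y)$, and $|\phi_k|\le6$ on $C_0$. By the choice of $x_k$ and $y_k$,
\begin{equation}\label{cert}
\phi_k(x',y')\ge x'^TAy_k-x_k^TAy'+\lambda\beta^T(y'-y_k)\qquad\mbox{on }X\times Y.
\end{equation}
If $\phi_k\equiv0$, then $\gap_\lambda(x_k,y_k)\le0$ and we are done. Otherwise let $C_k=C_{k-1}\cap\{\phi_k\ge0\}$. By Gr\"unbaum's theorem \cite{gru}, a cut through the centroid of a convex body keeps at most a fraction $1-1/e$ of its volume. After $J=\lceil3n\ln(7/\epsilon)\rceil$ steps, $vol(C_J)<(\epsilon/7)^n\,vol(C_0)$.

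If some $w\in C_0$ had $\phi_k(w)>\epsilon$ for all $k$, then $C_J$ would contain $(1-\frac\epsilon7)w+\frac\epsilon7C_0$, whose volume is too large. Hence $\max_{C_0}\min_k\phi_k\le\epsilon$. By the minimax theorem, some convex combination $\sum_k\theta_k\phi_k$ is at most $\epsilon$ on all of $C_0$. Averaging (\ref{cert}) gives $\gap_\lambda(\sum_k\theta_kx_k,\sum_k\theta_ky_k)\le\epsilon$. \qed
\end{proof}

\subsection{Algorithm}
Let $(x_\lambda,y_\lambda)$ be the profile given by Lemma \ref{zerosum} with accuracy $\epsilon/2$.
\begin{itemize}
\item[$S_1$] Set $\lambda_1=-1$ and $\lambda_2=1$, and compute the profiles for both values.
\item[$S_2$] While $\lambda_2-\lambda_1>\epsilon/8$, compute the profile for $\lambda=(\lambda_1+\lambda_2)/2$. Set $\lambda_1=\lambda$ if $\alpha^Tx_\lambda\ge\lambda$, and $\lambda_2=\lambda$ otherwise.
\item[$S_3$] Output a convex combination $(x,y)$ of the profiles for $\lambda_1$ and $\lambda_2$ such that $\alpha^Tx\in[\lambda_1,\lambda_2]$.
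\end{itemize}

\noindent{\bf Correctness.}
Throughout, $\alpha^Tx_{\lambda_1}-\lambda_1\ge0\ge\alpha^Tx_{\lambda_2}-\lambda_2$. Some convex combination of these two differences is zero, and its weights are a valid choice in $S_3$. At $\lambda=\alpha^Tx$, both profiles have $\gap_\lambda\le\epsilon/2+4\cdot\epsilon/8=\epsilon$. By convexity, $\gap(x,y)=\gap_\lambda(x,y)\le\epsilon$.
\\ \\
\noindent{\bf Query Complexity.}
The algorithm uses Lemma \ref{zerosum} $O(\log\frac1\epsilon)$ times. For a zero-sum game $\beta=0$, and one use suffices. This proves the following.

\begin{theorem}\label{upapprox}
For $0<\epsilon\le\frac12$, an $\epsilon$-approximate NE of a normalized game of dimension $n$ can be found deterministically with $O(n\log^2\frac1\epsilon)$ optimization calls if the game has rank $1$, and with $O(n\log\frac1\epsilon)$ calls if it is zero-sum. \qed
\end{theorem}

To get an exact NE, we round as in Gr\"otschel, Lov\'asz and Schrijver \cite{gls}. We use Dirichlet's theorem: for $\omega\in\Real^k$ and an integer $Q\ge1$, there are an integer $1\le q\le Q^k$ and $p\in\mathbb Z^k$ with $\|q\omega-p\|\le1/Q$.

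\begin{theorem}\label{upexact}
An exact NE of a $Z$-integral game of dimension $n$ can be found deterministically with $O(n^3\log^2(nZ))$ optimization calls if the game has rank $1$, and with $O(n^2\log(nZ))$ calls if it is zero-sum.
\end{theorem}
\begin{proof}
Let $W=n^2Z^3$, $Q=2(n+4)W$ and $\delta=Q^{-(n+4)}/4$. Dividing the payoffs by $W$ normalizes the game with respect to the cubes of radius $Z$. Since $\log(W/\delta^2)=O(n\log(nZ))$, Theorem \ref{upapprox} gives, within the stated number of calls, a profile $(x,y)$ with gap at most $\delta^2$ in the original payoffs. By Carath\'eodory's theorem, write $x=\sum_j\theta_jx_j$ and $y=\sum_j\theta'_jy_j$ with at most $M+1$ and $N+1$ known vertices. Two more calls give the best response payoffs $u$ against $y$ and $v$ against $x$.

The vector $\omega=(\theta,\theta',u,v)$ has at most $n+4$ coordinates. It satisfies $\theta,\theta'\ge0$, $\sum_j\theta_j=\sum_j\theta'_j=1$, and
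\[
\sum_j\theta_j'\,x'^TAy_j\le u,\qquad\sum_j\theta_j\,x_j^TBy'\le v
\]
for all vertices $x'$ of $X$ and $y'$ of $Y$. Further,
\[
\gap(x,y)=\sum_j\theta_j(u-x_j^TAy)+\sum_j\theta'_j(v-x^TBy_j)\le\delta^2,
\]
and all factors are non-negative. So for each $j$, one of $\theta_j\le0$ and $u-x_j^TAy\le0$ holds up to an error $\delta$, and likewise for the second player.

Each of these conditions, with an equation read as two inequalities, has the form $g^T\omega\le g_0+\delta$, where $g$ and $g_0$ are integral and $\|g\|_1\le Q/2$. Take $p$ and $q$ from Dirichlet's theorem. Then $g^Tp-qg_0\le q\delta+\frac12<1$. The left side is an integer, so $g^T(p/q)\le g_0$. Thus $p/q$ satisfies all the conditions exactly. It describes a profile in which every vertex of positive weight is a best response, and this is a NE. \qed
\end{proof}

\section{Conclusion}
With optimization oracles, the search over zero-sum games in \cite{gjm} cannot be avoided. For approximate NE of normalized games, the rank-$1$ complexity is the number of rounds times the cost of one round, up to a constant factor. For exact NE with integer data bounded by $n^3$, a single non-zero entry in $A+B$ raises the number of calls from $O(n^2\log n)$ to $\Omega(n^3\log n)$. We leave open {\em 1)} the factor $\log n$ between Theorems \ref{thexact} and \ref{upexact}, {\em 2)} whether Theorem \ref{thsep} is tight, and {\em 3)} the complexity when optimization and separation oracles may be used together, a case that our lower bounds do not cover.

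\begin{thebibliography}{99}
\bibitem{agms} Adsul, B., Garg, J., Mehta, R., Sohoni, M.: Rank-1 bimatrix games: A homeomorphism and a polynomial time algorithm. In: STOC (2011)
\bibitem{agmsv} Adsul, B., Garg, J., Mehta, R., Sohoni, M., von Stengel, B.: Fast algorithms for rank-1 bimatrix games. Operations Research 69 (2021). arXiv:1812.04611
\bibitem{bgp} Braun, G., Guzm\'an, C., Pokutta, S.: Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. IEEE Transactions on Information Theory 63 (2017)
\bibitem{cjn} Cox, B., Juditsky, A., Nemirovski, A.: Decomposition techniques for bilinear saddle point problems and variational inequalities with affine monotone operators. Journal of Optimization Theory and Applications 172 (2017)
\bibitem{epry} Etessami, K., Papadimitriou, C., Rubinstein, A., Yannakakis, M.: Tarski's theorem, supermodular games, and the complexity of equilibria. In: ITCS (2020)
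\bibitem{gjm} Garg, J., Jiang, A.X., Mehta, R.: Bilinear games: Polynomial time algorithms for rank based subclasses. arXiv:1109.6182 (2011)
\bibitem{gls} Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
\bibitem{gru} Gr\"unbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific Journal of Mathematics 10 (1960)
\bibitem{hk} Hazan, E., Koren, T.: The computational power of optimization in online learning. In: STOC (2016)
\bibitem{duel} Immorlica, N., Kalai, A.T., Lucier, B., Moitra, A., Postlewaite, A., Tennenholtz, M.: Dueling algorithms. In: STOC (2011)
\bibitem{kt} Kannan, R., Theobald, T.: Games of fixed rank: A hierarchy of bimatrix games. Economic Theory 42 (2010)
\bibitem{ks} Kornowski, G., Shamir, O.: The oracle complexity of simplex-based matrix games. arXiv:2412.06990 (2024)
\bibitem{mehta} Mehta, R.: Constant rank two-player games are PPAD-hard. SIAM Journal on Computing 47 (2018)
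\bibitem{nor} Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Mathematics of Operations Research 35 (2010)
\bibitem{ny} Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
\end{thebibliography}
\end{document}
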